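# Hard balance in multi-group resource allocation games over switching digraphs: decidable for groups of two, undecidable for groups of three

Claude

*Autonomous unpublished manuscript*

*Keywords:* Distributed resource allocation; Hard balance constraint; Switching digraphs; Nash equilibrium seeking; Undecidability

## Abstract

Distributed resource allocation algorithms that keep supply and demand exactly balanced at every iteration are known for fixed strongly connected digraphs, and for switching graphs that are undirected or weight-balanced. This paper asks which finite families of digraphs admit such an algorithm. The switching is uniformly jointly strongly connected with an unknown period, and agents observe their current in-neighbors but not their out-neighbors. Memory, messages and local computation are unrestricted. For strongly monotone multi-group resource allocation games with at most two agents per group, a decidable necessary and sufficient condition is given, together with an algorithm that converges linearly whenever the condition holds. Once one group is allowed three agents, the question is shown to be undecidable. It is also undecidable for a single group of arbitrary size, even when the task is averaging. Moreover, on families that do admit an algorithm, the waiting time forced by exact balance is not bounded by any computable function of the number of agents.

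## 1. Introduction

In distributed resource allocation (DRA), networked agents divide a fixed amount of a resource so as to minimize their total cost (Xiao & Boyd, 2006). When the iterates are applied to a physical system, they must add up to the available amount at all times. This requirement is called the *hard balance constraint*, or anytime feasibility; see Doostmohammadian et al. (2024) for a survey. Zhou et al. (2026) recently met it in the resource allocation game (RAG), where several groups with conflicting interests each divide their own resource. Their method reaches the Nash equilibrium (NE) over a fixed unbalanced digraph. It moves the state along the columns of an out-Laplacian matrix, so each agent must know who receives its messages.

When the digraph switches, a sender generally lacks this knowledge. Hard balance can still be kept if all graphs are undirected (Lakshmanan & de Farias, 2008) or weight-balanced (Doostmohammadian et al., 2023; Doostmohammadian & Pequito, 2025). Push-sum methods conserve a sum on general digraphs, but assume that current out-degrees are supplied to the agents (Nedić & Olshevsky, 2015). Running-sum methods tolerate unreported losses, but leave part of the resource in transit (Hadjicostis, Vaidya, & Domínguez-García, 2016). On the negative side, anonymous broadcasting agents that do not know their out-degrees cannot compute averages (Hendrickx & Tsitsiklis, 2015). These results leave open which families of digraphs permit hard balance when the algorithm may be chosen freely.

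For consensus, the corresponding question is well understood. Joint connectivity governs convergence (Moreau, 2005). One can decide whether all products from a finite set of stochastic matrices reach consensus (Blondel & Olshevsky, 2014). One can also decide whether any protocol reaches exact agreement under arbitrary switching within a given family of digraphs (Coulouma, Godard, & Peters, 2015). It is natural to expect a similar test for hard balance, with the undirected and weight-balanced families as special cases.

This paper shows that no such test exists, and finds the group size at which it ceases to exist. Throughout, balance is exact, the game is strongly monotone, the period of joint connectivity is unknown to the agents, and senders receive no delivery reports other than ordinary messages. The contributions are as follows.

(i) If every group has at most two agents, a finite automaton decides whether the NE can be computed under hard balance. Whenever it can, linear convergence is attainable (Theorem 1).

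(ii) From any two-counter program we construct a family of digraphs with the following property. If the program halts, a linearly convergent algorithm with hard balance exists. If it does not, no algorithm with hard balance can even compute averages (Theorem 2). Solvability is therefore undecidable, both for a single group and for groups of size at most three (Corollary 1).

(iii) On solvable families, the number of rounds that every algorithm with hard balance must wait has no computable bound in terms of the network size (Corollary 2).

Section 2 states the problem. Section 3 treats groups of at most two agents, and Section 4 treats larger groups. Section 5 gives examples and Section 6 concludes. The longer proofs are in the appendices.

**Notations and Definitions.** The Euclidean norm is $\|\cdot\|$, and $\Pi_\Omega$ is the projection onto $\Omega$. An edge $u\to v$ means that $v$ hears $u$, and $u\leftrightarrow v$ stands for both edges. The graph without edges is $\mathcal O$. For a graph $\mathcal G$ and a set $S$ of agents, $\mathcal G[S]$ denotes $S$ together with all in-neighbors of its members. Two graphs *agree on* $S$ if each member of $S$ has the same in-neighbors in both. A *word* is a finite sequence. Linear convergence means $\|\boldsymbol x(k)-\boldsymbol x^*\|\le C\rho^k$ for some $C>0$ and $\rho\in(0,1)$, which may depend on the game, the network and the connectivity period.

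## 2. Problem statement

A set $\mathcal V$ of $n$ agents is partitioned into groups $\mathcal V_1,\dots,\mathcal V_N$ of sizes $n_1,\dots,n_N$.

### 2.1. Communication topology and local information

Let $\mathbb G$ be a finite family of digraphs on $\mathcal V$. A *switching sequence* selects a graph $\mathcal G(k)\in\mathbb G$ for the round between times $k$ and $k+1$. It is *admissible* if, for some $B$, the union of any $B$ consecutive graphs is strongly connected.

**Assumption 1.** The union of the graphs in $\mathbb G$ is strongly connected.

Under Assumption 1, every word over $\mathbb G$ is a prefix of an admissible sequence.

The agents have distinct identities, count rounds, and know $\mathbb G$ and the partition. They know neither the switching sequence nor $B$. In each round, every agent forms messages from its memory, receives those of its current in-neighbors together with their identities, and updates its memory. Its state $x_u(k)\in\mathbb R$ is a function of its memory. An *algorithm* is any choice of these maps. An item is *flooded* if every agent that holds it keeps forwarding it. Along an admissible sequence, it then reaches all agents within $nB$ rounds.

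For a word $w=\mathcal G_1\cdots\mathcal G_t$ and an agent $u$, define

$$
S_t=\{u\},\qquad S_{r-1}=\mathcal G_r[S_r],\qquad K_u(w)=S_0. \tag{1}
$$

Thus $K_u(w)$ consists of the agents from which $u$ hears, directly or indirectly, during $w$. For $w'=\mathcal G'_1\cdots\mathcal G'_t$, write $w\sim_u w'$ if $\mathcal G_r$ and $\mathcal G_r'$ agree on $S_r$ for every $r$. The sets in (1) then coincide for the two words, so $\sim_u$ is an equivalence relation.

**Lemma 1.** *Suppose that $w$ occurs in consecutive rounds. The memory of $u$ at the end of $w$ is determined by the $\sim_u$-class of $w$ and by the memories of the agents in $K_u(w)$ at its start. If all in-neighbor lists are flooded, then $u$ can compute this class.*

**Proof.** The memories of $S_r$ after round $r$ are determined by the in-neighbor lists of $S_r$ and the preceding memories of $S_{r-1}$. Induction gives the first claim. The lists that define the class reach $u$ through $S_{r+1},\dots,S_t$, which gives the second. ∎

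### 2.2. RAG

The private data of agent $u$ are a cost $f_u$ and a resource $R_u$, and its initial state is $x_u(0)=R_u$. Let $\boldsymbol x_i$ collect the states of group $i$. As in Zhou et al. (2026), group $i$ solves

$$
\min_{\boldsymbol x_i}\ \sum_{u\in\mathcal V_i}f_u(\boldsymbol x)\qquad\text{s.t.}\quad\sum_{u\in\mathcal V_i}x_u=\sum_{u\in\mathcal V_i}R_u. \tag{2}
$$

Let $\Omega$ be the set defined by the $N$ constraints. The pseudo gradient $\mathbf P$ stacks the gradient of each group's cost with respect to its own states.

**Assumption 2.** For $u\in\mathcal V_i$, the function $f_u$ is convex and continuously differentiable in $\boldsymbol x_i$.

**Assumption 3.** On $\Omega$, the map $\mathbf P$ is $L$-Lipschitz and $\mu$-strongly monotone, with constants $L\ge\mu>0$ known to the agents.

Under these assumptions the NE $\boldsymbol x^*$ exists and is unique. It is the fixed point of

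$$
\boldsymbol\xi^{\ell+1}=\Pi_\Omega\big(\boldsymbol\xi^\ell-\mu L^{-2}\mathbf P(\boldsymbol\xi^\ell)\big),\qquad\boldsymbol\xi^0=\boldsymbol x(0), \tag{3}
$$

which contracts with factor $\sqrt{1-\mu^2/L^2}$ (Facchinei & Pang, 2003). Any one agent can run (3) in its memory by flooding each iterate and collecting the gradients. A step takes at most $2nB$ rounds and needs no knowledge of $B$.

**Example 1.** If $f_u=x_u^2/2$ for every $u$, the NE gives each agent the average resource of its group. We call this an *averaging game*, and take $\mu=L=1$. For $N=1$ it is average consensus.

### 2.3. Design objective and constraint

**Definition 1.** An algorithm satisfies the *hard balance constraint* in a game if $\boldsymbol x(k)\in\Omega$ for all $k$ along every admissible sequence. By Assumption 1, the same then holds along every switching sequence.

**Definition 2.** The family $\mathbb G$, with the given partition, is *solvable* if some algorithm, in every game satisfying Assumptions 2 and 3, meets the hard balance constraint and drives $\boldsymbol x(k)$ to $\boldsymbol x^*$ along every admissible sequence.

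The objective is to determine from $\mathbb G$ and the partition whether $\mathbb G$ is solvable.

**Remark 1.** Without hard balance, every family satisfying Assumption 1 would be solvable, since agents could adopt the iterates of (3) as they arrive. The same is true if $B$ is known, since agents could then adopt each iterate at an agreed time. The difficulty lies in changing several states in the same round without a known deadline.

## 3. Groups of at most two agents

### 3.1. Algorithm design

Fix a group $\{u,v\}$. Let $[w]$ be the class of $w$ under the equivalence relation generated by $\sim_u$ and $\sim_v$, and put

$$
\mathcal F(w)=\{K_j(w'):\ w'\in[w],\ j\in\{u,v\}\}.
$$

Call $w$ *settled* for this group if $\mathcal F(w)=\{\mathcal V\}$. This property is constant on $[w]$. By Lemma 1, both members can therefore tell whether a word that has occurred is settled.

---

**Algorithm 1** DRA algorithm for groups of at most two agents

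1. All agents flood their in-neighbor lists. One fixed agent runs (3) and, at every time, floods its latest iterate with a time stamp.
2. An agent that forms a group by itself keeps its state.
3. At time $k$, each member of a two-agent group finds the largest $s$ such that $\mathcal G(s)\cdots\mathcal G(k'-1)$ is settled for its group for some $k'\le k$.
4. It adopts its entry of the iterate stamped $s$. If there is no such $s$, or no iterate was available at time $s$, it keeps its initial state.

---

### 3.2. Solvability analysis

The collection $\mathcal F(w)$ can be computed by reading $w$ backward. For a collection $\mathcal F$ of sets, let $\approx_{\mathcal F}$ be the equivalence relation on $\mathbb G$ generated by agreement on members of $\mathcal F$. The empty word has $\mathcal F=\{\{u\},\{v\}\}$, and Appendix A shows that

$$
\mathcal F(\mathcal Gw)=\{\mathcal G'[S]:\ S\in\mathcal F(w),\ \mathcal G'\approx_{\mathcal F(w)}\mathcal G\}. \tag{4}
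$$

**Theorem 1.** *Suppose that Assumption 1 holds and that $n_i\le2$ for all $i$. Then $\mathbb G$ is solvable if and only if, for each two-agent group, every admissible sequence has a settled prefix. This condition is decidable. When it holds, Algorithm 1 satisfies the hard balance constraint and, under Assumptions 2 and 3, converges linearly to the NE along every admissible sequence.*

The proof is given in Appendix A.

**Remark 2.** In a two-agent group each member can infer the other's change of state, so that change must be common knowledge between them. The link between simultaneous action and common knowledge is due to Halpern and Moses (1990). Recursion (4) adapts the indistinguishability classes that Coulouma et al. (2015) use for exact agreement.

## 4. Groups of three or more agents

With three members, an agent may change its state without knowing which partner compensates. Hard balance then imposes three-term linear equations on functions of different observations. We first encode a program in such equations, and then build a network that enforces them.

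### 4.1. A linear system that encodes a program

A *two-counter program* $M$ has finitely many labels, including an initial label $q_0$ and a halting label $q_{\rm h}\neq q_0$. Every label $q\ne q_{\rm h}$ carries one of two instructions:

- increase counter $i$ and go to $q'$;
- if counter $i$ is positive, decrease it and go to $q'$, and otherwise go to $q''$.

It is undecidable whether such a program halts when both counters start at zero (Minsky, 1967). By appending one instruction, we may assume that $q_{\rm h}$ is entered only from an increase instruction.

Let $\mathcal C=\{F,C_1,C_2,W\}$. A word $\alpha\in\mathcal C^m$ stores counter $i$ as its number of symbols $C_i$, while $F$ is fuel and $W$ is waste. Put $\Lambda=\mathcal C\times\mathcal C$ and $\Lambda_==\{(c,c):c\in\mathcal C\}$. We identify a word $\boldsymbol\lambda\in\Lambda^m$ with a pair $(\alpha,\beta)$ of words in $\mathcal C^m$.

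Each branch of the instruction at $q$ defines a *move* $\delta$, which leads from $q$ to the label named in that branch. It has a letter $\lambda_\delta$ and an alphabet $\Gamma_\delta$:

| Branch | $\lambda_\delta$ | $\Gamma_\delta$ |
|---|---|---|
| increase counter $i$ | $(F,C_i)$ | $\{\lambda_\delta\}\cup\Lambda_=$ |
| decrease counter $i$ | $(C_i,W)$ | $\{\lambda_\delta\}\cup\Lambda_=$ |
| counter $i$ is zero | $(F,W)$ | $\{\lambda_\delta\}\cup(\Lambda_=\setminus\{(C_i,C_i)\})$ |

A *$\delta$-step* is a word $(\alpha,\beta)\in\Gamma_\delta^m$ in which $\lambda_\delta$ occurs exactly once. It changes one symbol of $\alpha$ and thereby executes the branch.

The variables of our system are functions $y:\Lambda^m\to\mathbb R$, where $m\ge1$. Each variable has a *type*. This consists of an observation map $\pi_y$ on $\Lambda$, which may take a special value $\bot$, and two sets $\Lambda_y^1,\Lambda_y^2\subseteq\Lambda$. The type imposes three conditions:

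- **(T1)** $y(\boldsymbol\lambda)$ depends only on $\pi_y(\lambda_1),\dots,\pi_y(\lambda_m)$.
- **(T2)** $y(\boldsymbol\lambda)=0$ if $\pi_y(\lambda_r)=\bot$ for some $r$.
- **(T3)** $y(\boldsymbol\lambda)=0$ unless at least one position holds a letter of $\Lambda_y^1$, or at least two positions hold letters of $\Lambda_y^2$.

The variables are listed below, for all labels $q\neq q_{\rm h}$ and all moves $\delta$.

| $y$ | $\pi_y(c,c')$ | $\Lambda^1_y$ | $\Lambda^2_y$ |
|---|---|---|---|
| $g$ | a constant other than $\bot$ | $\Lambda$ | $\emptyset$ |
| $p_q$ | $c$ | $\{F\}\times\mathcal C$ | $\emptyset$ |
| $\bar p_q$ | $c'$ | $\mathcal C\times\{F\}$ | $\emptyset$ |
| $a_\delta,\ \bar a_\delta$ | $(c,c')$ | $\{\lambda_\delta\}$ | $\emptyset$ |
| $b_\delta,\ \bar b_\delta$ | $(c,c')$, but $\bot$ at $\lambda_\delta$ | $\Lambda\setminus\{\lambda_\delta\}$ | $\emptyset$ |
| $e_q$ | $(c,c')$ | $\Lambda\setminus\Lambda_=$ | $\emptyset$ |
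| $e_\delta$ | $(c,c')$ | $\Lambda\setminus\Gamma_\delta$ | $\{\lambda_\delta\}$ |
| $e_*$ | $(c,c')$ | $\Lambda\setminus\{(F,F)\}$ | $\emptyset$ |

In every row, $\pi_y(\lambda)$ determines whether $\lambda$ belongs to $\Lambda_y^1$ and to $\Lambda_y^2$, and letters mapped to $\bot$ belong to neither. The variables $e_q,e_\delta,e_*$ are *slack* variables, and the others are *main* variables.

With the convention $\bar p_{q_{\rm h}}=g$, the system is

$$
p_q=\bar p_q+e_q, \tag{5a}
$$

$$
p_q=a_\delta+b_\delta,\qquad\bar p_{q'}=\bar a_\delta+\bar b_\delta,\qquad a_\delta=\bar a_\delta+e_\delta, \tag{5b}
$$

$$
g=p_{q_0}+e_*. \tag{5c}
$$

Here (5a) is imposed for each $q\ne q_{\rm h}$, and (5b) for each move $\delta$ from a label $q$ to a label $q'$. Every equation has the form $y_1=y_2+y_3$, where $y_1$ and $y_2$ are main variables. The list of types and equations does not depend on $m$.

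**Lemma 2.** *(i) If $M$ does not halt within $2m$ steps, the only solution of (5) with the prescribed types is zero. (ii) If $M$ halts within $m$ steps, there is a solution with $g=1$ in which main variables take values in $\{0,1\}$ and slack variables take values in $\{-1,0,1\}$.*

The proof is given in Appendix B.

### 4.2. Network design

**The core.** The core agents are three *terminals* $1,2,3$, a *source* $\mathsf s$, and the following agents for each variable $y$ and each terminal $j$:

- an observer $\mathsf o_{y,j}$;
- a relay $\mathsf r_{y,j}$;
- a beacon $\mathsf b_{y,j,\nu}$ for each value $\nu\ne\bot$ of $\pi_y$.

The core family $\mathbb G_0$ consists of $\mathcal O$ and two kinds of graphs.

For each $\lambda\in\Lambda$, the *letter graph* $\mathcal G_\lambda$ has the following edges, for all $y$ and $j$:

$$
\begin{aligned}
&\mathsf b_{y,j,\pi_y(\lambda)}\to\mathsf o_{y,j}&&\text{if }\pi_y(\lambda)\ne\bot,\\
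&\mathsf s\to\mathsf o_{y,j}&&\text{if }\lambda\in\Lambda^1_y,\\
&\mathsf s\to\mathsf r_{y,j}\ \text{ and }\ \mathsf r_{y,j}\to\mathsf o_{y,j}&&\text{if }\lambda\in\Lambda^2_y.
\end{aligned} \tag{6}
$$

The *readout graph* $\langle y_1,y_2,y_3\rangle$ has the edge $\mathsf o_{y_j,j}\to j$ for each $j$ with $y_j\ne\bot$, and no other edges. The family contains $\langle y_1,y_2,y_3\rangle$ for each equation $y_1=y_2+y_3$ of (5). It also contains $\langle y,y,\bot\rangle$ and $\langle y,\bot,y\rangle$ for each main variable $y$.

**The full family.** The family $\mathbb G_M$ is obtained from $\mathbb G_0$ in three steps.

1. Add a hub $\mathsf z$. Add the graph $\{\mathsf z\leftrightarrow u\}$ for each core agent $u\neq1$, and the graph $\{2\leftrightarrow3\}$.
2. For each graph $\mathcal G\ne\mathcal O$ present after Step 1, add two *witnesses* $\mathsf w_{\mathcal G}$ and $\mathsf w'_{\mathcal G}$. Insert $\mathsf w_{\mathcal G}\leftrightarrow\mathsf w'_{\mathcal G}$ into $\mathcal G$, and add the new graph $\{\mathsf z\leftrightarrow\mathsf w'_{\mathcal G}\}$.
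3. Add the graphs $\{1\to2\}$ and $\{2\to1\}$.

Graphs keep their names after Step 2. Those that do not come from $\mathbb G_0$ are called *service graphs*. The family $\mathbb G_M$ satisfies Assumption 1 and is computable from $M$. Its numbers of agents and graphs are linear in the number of labels.

The witnesses ensure that any subfamily with a strongly connected union contains every nonempty graph present after Step 2. Each of these graphs therefore occurs in any $B$ consecutive rounds of an admissible sequence.

The links written with $\leftrightarrow$ are *reciprocal*: every graph contains both directions or neither. A partition is *compatible* if the terminals belong to $\mathcal V_1$ and each set $\mathcal V_i\setminus\{1\}$ is connected by reciprocal links between its own members. The partition with a single group is compatible. So is the partition with $\mathcal V_1=\{1,2,3\}$ and all other groups singletons.

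### 4.3. Algorithm design

Suppose that $M$ halts, and fix $m$ and a solution as in Lemma 2(ii). Two operations will be used.

The first is an *exchange* over a reciprocal link. One endpoint keeps announcing an amount. In the first round in which the link is present, both endpoints notice it and change their states by opposite amounts.

The second operation moves terminal 1, which has no reciprocal link. For a word $\omega$ of length $m+1$, define

$$
\big(h_1,h_2,h_3\big)(\omega)=\big(y_1(\boldsymbol\lambda),-y_2(\boldsymbol\lambda),-y_3(\boldsymbol\lambda)\big)\quad\text{if }\ \omega=\mathcal G_{\lambda_1}\cdots\mathcal G_{\lambda_m}\langle y_1,y_2,y_3\rangle. \tag{7}
$$

Here $\bot$ is read as the zero function, and all three values are zero for every other $\omega$. For a word $w$ of length $\tau\ge m+1$, let

$$
H_j(w)=\binom{\tau}{m+1}^{-1}\sum_{|I|=m+1}h_j(w|_I), \tag{8}
$$

where $w|_I$ is the subsequence of $w$ at the positions in $I$.

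---

**Algorithm 2** DRA algorithm for $\mathbb G_M$ when $M$ halts

All in-neighbor lists, orders and reports are flooded. The source collects $\boldsymbol\xi^0=\boldsymbol x(0)$ and sets $\tau=m+1$. It then runs the following epoch for $\ell=0,1,2,\dots$

1. Compute $\boldsymbol\xi^{\ell+1}$ by (3).
2. Announce the amount $\gamma=\xi_1^{\ell+1}-x_1$ and a window consisting of the next $\tau$ rounds. Let $w$ be the word that occurs in the window. At its end, each terminal $j$ that has received the announcement adds $\gamma H_j(w)$ to its state.
3. After the window, request and collect all states. If $\gamma\ne0$ and $x_1$ has not changed, double $\tau$.
4. Order exchanges along a spanning tree of each $\mathcal V_i\setminus\{1\}$ that set $x_u=\xi_u^{\ell+1}$ for all $u\notin\{1,2\}$. Wait until all are reported complete.

---

### 4.4. Solvability analysis

To bound what other algorithms can do, we describe the balanced responses to an event that one agent observes.

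**Definition 3.** A *transfer rule* of length $t$ with origin $u$ assigns a function $h_v:\mathbb G_0^t\to\mathbb R$ to each core agent $v$, such that

- $h_v$ is constant on $\sim_v$-classes;
- $h_v(w)=0$ whenever $u\notin K_v(w)$;
- $\sum_vh_v(w)=0$ for every $w$.

On a fixed graph, column $u$ of the out-Laplacian has these properties with $t=1$. Transfer rules are thus a multi-round form of the device of Zhou et al. (2026).

**Lemma 3.** *If $M$ does not halt within $2k$ steps, every transfer rule of length at most $k$, with any core agent as origin, has $h_1=0$.*

The proof is given in Appendix C. The main result follows.

**Theorem 2.** *Consider $\mathbb G_M$ with any compatible partition.*

*(i) If $M$ halts, Algorithm 2 satisfies the hard balance constraint. Under Assumptions 2 and 3, it converges linearly to the NE along every admissible sequence.*

*(ii) Consider the two averaging games with $R_2\in\{0,1\}$ and $R_u=0$ for $u\ne2$, and any algorithm that satisfies the hard balance constraint in both. If $M$ does not halt within $2k$ steps, then along every switching sequence $x_1(k)$ is the same in both games. In one of them, therefore, $|x_1(k)-x_1^*|\ge1/(2n_1)$.*

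*Consequently, $\mathbb G_M$ is solvable if and only if $M$ halts.*

The proof is given in Appendix D. Applying the theorem to the two partitions of Section 4.2 gives the following.

**Corollary 1.** *Solvability of finite families of digraphs satisfying Assumption 1 is undecidable. This holds for $N=1$, and also for partitions with one group of three agents and all other groups singletons. It remains true if Definition 2 is restricted to averaging games, or is strengthened to require linear convergence.*

**Corollary 2.** *For every computable function $\varphi:\mathbb N\to\mathbb N$, there is a solvable family, on some number $n$ of agents, for which the conclusion of Theorem 2(ii) holds at every time $k\le\varphi(n)$. Either partition in Corollary 1 may be used.*

**Proof.** The number $n$ of agents is computable from $M$. If every halting program stopped within $2\varphi(n)$ steps, halting would be decidable. Apply Theorem 2 to a halting program that takes longer. ∎

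**Remark 3.** Randomization does not help. Suppose that hard balance holds almost surely, for every word, in the two games of Theorem 2(ii). There are countably many words, so almost every choice of the agents' random seeds gives a deterministic algorithm with hard balance. Hence $x_1(k)$ has the same distribution in both games.

**Remark 4.** Undecidability is known for boundedness of matrix products (Blondel & Tsitsiklis, 2000), for three-processor tasks (Gafni & Koutsoupias, 1999), and for distributed synthesis (Pnueli & Rosner, 1990). In those problems, the dynamics or the specification is part of the input. Here the task is fixed and the input is a list of unweighted digraphs. The use of separate observers for successive machine configurations goes back to Peterson and Reif (1979). The additional step taken here is to enforce the comparison between configurations through one conserved sum.

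**Remark 5.** The families $\mathbb G_M$ are built for the reduction, and Algorithms 1 and 2 are not designed to economize on messages. The negative results concern exact balance and an unknown period $B$. They do not exclude tests for special classes of networks, and they make no claim about balance up to a positive tolerance.

## 5. Examples

First consider one group $\{u,v\}$ and the graphs $\mathcal G_\to=\{u\to v\}$, $\mathcal G_\leftarrow=\{v\to u\}$ and $\mathcal G_\leftrightarrow=\{u\leftrightarrow v\}$. Recursion (4) gives the following.

| Family | Settled words | Solvable |
|---|---|---|
| $\{\mathcal G_\to,\mathcal G_\leftarrow\}$ | those containing both graphs | yes |
| $\{\mathcal G_\to,\mathcal G_\leftrightarrow\}$ | those containing $\mathcal G_\leftrightarrow$ before the last position | yes |
| $\{\mathcal G_\to,\mathcal G_\leftarrow,\mathcal G_\leftrightarrow\}$ | none | no |

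Adding a better connected graph can thus destroy solvability. The last family is the lossy link for which exact agreement is known to be impossible (Santoro & Widmayer, 1989).

Next consider the graphs $\mathcal O$, $\{\mathsf s\to1,\mathsf s\to2\}$ and $\{\mathsf s\to1,\mathsf s\to3\}$. Let agent 1 add one unit when it hears $\mathsf s$, and let agents 2 and 3 subtract one unit when they do. The sum is preserved, although agent 1 cannot tell who compensates. This is the three-party effect that the readout graphs use.

Finally, let $M$ increase counter 1 forever at the label $q_0$. Writing $p_{q_0}$ as a function of $\alpha$, system (5) gives

$$
g=p_{q_0}(F^m)=p_{q_0}(C_1F^{m-1})=\dots=p_{q_0}(C_1^m)=0
$$

for every $m$, and $\mathbb G_M$ is unsolvable. If the same instruction leads to $q_{\rm h}$ instead, Algorithm 2 applies with $m=1$.

## 6. Conclusion

This paper studied when the NE of a strongly monotone RAG can be computed with exact balance at every iteration, over switching digraphs whose connectivity period is unknown. For groups of at most two agents, a finite automaton answers the question and linear convergence is available whenever convergence is. With one group of three agents, or with a single group of arbitrary size, the question is undecidable. In general, therefore, every decidable sufficient condition on the graphs misses some solvable family. It remains open whether undecidability persists when the number of graphs in the family is bounded by a constant.

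## Appendix A. Proof of Theorem 1

*Recursion (4).* By (1), $\mathcal Gw\sim_j\mathcal G'w'$ holds exactly when $w\sim_jw'$ and $\mathcal G,\mathcal G'$ agree on $K_j(w)$. Hence

$$
[\mathcal Gw]=\{\mathcal G'w':\ w'\in[w],\ \mathcal G'\approx_{\mathcal F(w)}\mathcal G\}.
$$

Indeed, no $\sim_j$-step leaves the right-hand side. Conversely, the suffix can be moved anywhere in $[w]$ with the first graph held fixed. At a suffix $w'$, the first graph can be replaced by any graph that agrees with it on $K_j(w')$. Since $K_j(\mathcal G'w')=\mathcal G'[K_j(w')]$, recursion (4) follows.

*Decidability.* By (4), a finite automaton recognizes the reversed settled words. The settled words therefore form an effectively given regular language. Construct a deterministic automaton for it, delete its accepting states, and keep the part that is still reachable from the initial state.

An admissible sequence without a settled prefix exists exactly when this part has a strongly connected component whose internal transitions carry graphs with a strongly connected union. Such a sequence eventually stays in one component, which gives one direction. For the other, reach the component and repeat a closed walk through all its transitions. This is a finite test.

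*Necessity.* Suppose that an algorithm solves the problem, and that some admissible sequence has no settled prefix for the group $\{u,v\}$. In a fixed game, $x_u$ is constant on $\sim_u$-classes, $x_v$ is constant on $\sim_v$-classes, and $x_u+x_v$ is fixed. Both states are therefore constant on each class $[w]$.

For each prefix $w$ of the sequence, there are $w'\in[w]$, $j\in\{u,v\}$ and an agent $d\notin K_j(w')$. By Lemma 1, the state of $j$ after $w'$, and hence after $w$, does not depend on the data of $d$. Some pair $(j,d)$ occurs for infinitely many prefixes. By convergence, $x_j^*$ does not depend on the data of $d$.

If $d$ is the partner of $j$, this fails for averaging games. Otherwise, let $d\in\mathcal V_i$, take $f_j=(x_j^2-x_jx_d)/2$, and give all other agents their averaging costs. Let all resources except $R_d$ be zero. Assumptions 2 and 3 hold with constants independent of $R_d$, and $x_j^*=x_d^*/4=R_d/(4n_i)$. This is again a contradiction.

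*Sufficiency.* In Algorithm 1, the two members of a group find the same $s$. During a settled word both hear from every agent, so both have received the announcement stamped $s$. All iterates lie in $\Omega$, so hard balance holds.

Fix $B$. The sequences that are admissible with this $B$ form a compact, shift-invariant set, and each has a settled prefix. By compactness, these prefixes can be chosen with length at most some $T_B$. The stamp used at any time $k\ge T_B$ is then at least $k-T_B$. Each step of (3) takes at most $2nB$ rounds, so convergence is linear. ∎

## Appendix B. Proof of Lemma 2

By their types, $g$ is a constant, $p_q$ is a function of $\alpha$, and $\bar p_q$ is a function of $\beta$. For $q\ne q_{\rm h}$, the last two vanish on arguments without $F$.

The first two equations of (5b) split $p_q$ and $\bar p_{q'}$ into their parts on words with and without $\lambda_\delta$. They determine $a_\delta,b_\delta,\bar a_\delta,\bar b_\delta$ uniquely, with the correct types. The remaining equations determine the slack variables. These have the correct types exactly when

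$$
p_q(\alpha)=\bar p_q(\alpha)\quad\text{for all }\alpha\text{ and all }q\neq q_{\rm h}, \tag{B.1}
$$

$$
p_q(\alpha)=\bar p_{q'}(\beta)\quad\text{for every move }\delta\text{ from }q\text{ to }q'\text{ and every }\delta\text{-step }(\alpha,\beta), \tag{B.2}
$$

$$
g=p_{q_0}(F^m). \tag{B.3}
$$

For (B.2), note that $e_\delta=a_\delta-\bar a_\delta$ must vanish on words in $\Gamma_\delta^m$ with at most one occurrence of $\lambda_\delta$. It does so automatically when there is none.

Give $F$ weight two, $C_1$ and $C_2$ weight one, and $W$ weight zero. Every step strictly lowers the total weight. If $q\ne q_{\rm h}$ and $\alpha$ contains $F$, exactly one move from $q$ has a step $(\alpha,\beta)$. This move and the symbol counts of $\beta$ are determined by $q$ and the symbol counts of $\alpha$.

We may therefore define functions $\chi_q$ of the symbol counts by induction on the weight. Set $\chi_{q_{\rm h}}=1$. For $q\ne q_{\rm h}$, set $\chi_q(\alpha)=0$ if $\alpha$ has no $F$, and $\chi_q(\alpha)=\chi_{q'}(\beta)$ otherwise, where $q'$ is the target of the move. Thus $\chi_q(\alpha)=1$ exactly when the program, started from $(q,\alpha)$, halts and has fuel before each of its steps.

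(i) By (B.1), (B.2) and induction on the weight, every solution has $p_q=\bar p_q=g\chi_q$ as functions on $\mathcal C^m$. The word $F^m$ has weight $2m$. If $M$ does not halt within $2m$ steps, then $\chi_{q_0}(F^m)=0$, and (B.3) gives $g=0$. All variables then vanish.

(ii) Each step uses at most one unit of fuel, so $\chi_{q_0}(F^m)=1$. Take $g=1$ and $p_q=\bar p_q=\chi_q$. Then (B.1) and (B.3) hold, and so does (B.2) when $\alpha$ contains $F$. If $\alpha$ has no $F$, the move is a decrease. In that case $q'\ne q_{\rm h}$ and $\beta$ has no $F$, so both sides of (B.2) are zero. The main variables take values in $\{0,1\}$, and each slack variable is a difference of two of them. ∎

## Appendix C. Proof of Lemma 3

Call a transfer rule *reduced* if it vanishes on every word that contains $\mathcal O$.

*Step 1: It suffices to treat reduced rules.* Let $h$ have length $t$ and origin $u$, and fix $I\subseteq\{1,\dots,t\}$. For a word $\omega$ indexed by $I$ and a set $J\subseteq I$, let $\omega_J$ be the word of length $t$ that equals $\omega$ on $J$ and $\mathcal O$ elsewhere. Define

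$$
h^I(\omega)=\sum_{J\subseteq I}(-1)^{|I|-|J|}h(\omega_J).
$$

Inserting empty graphs adds no agents to the sets (1), and replacing graphs by $\mathcal O$ can only shrink those sets. Hence $K_v(\omega_J)\subseteq K_v(\omega)$, and $\omega\sim_v\omega'$ implies $\omega_J\sim_v\omega'_J$. So $h^I$ is a transfer rule of length $|I|$ with origin $u$.

If $\omega$ has $\mathcal O$ at position $r$, the terms for $J$ and $J\cup\{r\}$ cancel for each $J\not\ni r$. Thus $h^I$ is reduced. By inclusion–exclusion, $h(w)=\sum_Ih^I(w|_I)$.

From now on, let $h$ be reduced and of length $t\le k$. If $t=0$, only $h_u$ can be nonzero, and the zero sum gives $h=0$. Let $t\ge1$.

*Step 2: Only the terminals matter.* Say that $v$ is *deaf* at position $r$ of $w$ if no agent in its set $S_r$ from (1) has an in-neighbor there. Replacing that graph by $\mathcal O$ preserves the $\sim_v$-class, so $h_v(w)=0$.

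Terminal 1 is deaf at the last position unless $w$ ends in a readout graph. If $w$ does end in one, all non-terminals are deaf at the last position, and so

$$
h_1(w)+h_2(w)+h_3(w)=0. \tag{C.1}
$$

In the core, an agent other than $\mathsf s$ can reach at most one terminal, counting itself. If $u\ne\mathsf s$, at most one term in (C.1) can be nonzero, and hence $h_1=0$. It remains to treat $u=\mathsf s$ and words without $\mathcal O$ that end in a readout graph.

Terminals have no outgoing edges in the core. The sets (1) of terminal $j$ therefore contain no other terminal. Its class depends on each readout graph in $w$ only through the $j$th entry, and it is deaf wherever that entry is $\bot$. We may thus assume that every readout graph in $w$ has a first entry other than $\bot$. That entry is then a main variable.

*Step 3: Words with at least two readout graphs.* Let $y$ be the first entry of the last readout graph, and $y'$ that of an earlier one. Replace these two graphs by $\langle y,\bot,y\rangle$ and $\langle y',y',\bot\rangle$, respectively. The new word $w'$ satisfies $w'\sim_1w$. In $w'$, terminal 2 is deaf at the last position and terminal 3 is deaf at the earlier one. By (C.1), $h_1(w)=h_1(w')=0$.

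*Step 4: Words with one readout graph.* These have the form $w=\mathcal G_{\lambda_1}\cdots\mathcal G_{\lambda_m}\langle y_1,y_2,y_3\rangle$ with $m=t-1$. If $m=0$, then $\mathsf s\notin K_1(w)$ and $h_1(w)=0$.

Let $m\ge1$ and $y_j=y\ne\bot$. The sets (1) of terminal $j$ contain only $j$, the source, and the observer, relay and beacons indexed by $(y,j)$. By (6), their in-neighbors in $\mathcal G_\lambda$ are determined by $\pi_y(\lambda)$, and they have none if $\pi_y(\lambda)=\bot$. Thus $h_j(w)=Y_{y,j}(\boldsymbol\lambda)$ for a function $Y_{y,j}$ that satisfies (T1) and (T2).

The source reaches $\mathsf o_{y,j}$ either directly, through one letter of $\Lambda_y^1$, or by way of the relay, through two letters of $\Lambda_y^2$. If neither happens, then $\mathsf s\notin K_j(w)$. Hence $Y_{y,j}$ also satisfies (T3).

Every variable is the third entry of some readout graph, so we can put $\hat y=-Y_{y,3}$. For a main variable $y$, apply (C.1) with the last graph equal to $\langle y,\bot,y\rangle$ and to $\langle y,y,\bot\rangle$. This gives

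$$
Y_{y,1}=\hat y,\qquad Y_{y,2}=-\hat y.
$$

For the readout graph of an equation $y_1=y_2+y_3$, identity (C.1) now reads $\hat y_1=\hat y_2+\hat y_3$. The functions $\hat y$ therefore solve (5) with the prescribed types. Since $m<k$, they vanish by Lemma 2(i). Hence $h_1=0$. ∎

## Appendix D. Proof of Theorem 2

*Part (i): hard balance.* Exchanges preserve the sum of each group. By (5) and (7), $h_1+h_2+h_3=0$ on every word, and hence $H_1+H_2+H_3=0$. It remains to check that each terminal can apply its share in Step 2 of Algorithm 2.

Fix a set $I$ of $m+1$ rounds in the window. If terminal $j$ hears no observer in the last of them, then $h_j(w|_I)=0$. Otherwise it hears exactly one observer $\mathsf o_{y,j}$ and obtains that observer's past in-neighbor lists. There are two cases.

- The observer heard no beacon in one of the first $m$ rounds of $I$. That round carried either a graph other than a letter graph, or a letter with $\pi_y(\lambda)=\bot$. By (7) and (T2), $h_j(w|_I)=0$ in both situations.
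- The observer heard a beacon in each of these rounds. The beacons identify $\pi_y(\lambda_1),\dots,\pi_y(\lambda_m)$, which determine $h_j(w|_I)$ by (T1).

A terminal that has received the announcement can therefore compute $H_j(w)$. Moreover, if some $h_j(w|_I)$ is nonzero, then (T3) and (6) provide a path from $\mathsf s$ to $j$ that is traversed in time order within the window. A terminal that misses the announcement thus has $H_j(w)=0$. Hard balance holds along every switching sequence.

*Part (i): convergence.* Fix an admissible sequence with period $B$. By Lemma 2(ii), $h_1\in\{0,1\}$, so $0\le H_1\le1$, and also $|H_2|,|H_3|\le1$.

A window of length at least $(m+1)B$ contains $m$ letter graphs followed by $\langle g,g,\bot\rangle$ as a subsequence. In such a window $H_1>0$. Hence $\tau$ never exceeds $\bar\tau=2(m+1)B$, and it is doubled at most $\log_2(2B)$ times. Every reciprocal link occurs in any $B$ consecutive rounds, so the epochs have bounded length.

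Let $\varepsilon_\ell=\xi_1^\ell-x_1$ at the start of epoch $\ell$, and let $d_\ell=\|\boldsymbol\xi^{\ell+1}-\boldsymbol\xi^\ell\|$. At that time $x_2=\xi_2^\ell+\varepsilon_\ell$, and $x_u=\xi_u^\ell$ for $u\notin\{1,2\}$. In this epoch,

$$
|\gamma|\le|\varepsilon_\ell|+d_\ell,\qquad\varepsilon_{\ell+1}=(1-H_1)\gamma.
$$

If $\tau$ is not doubled, then either $\gamma=0$ or $H_1\ge\eta:=\binom{\bar\tau}{m+1}^{-1}$. In both cases,

$$
|\varepsilon_{\ell+1}|\le(1-\eta)\big(|\varepsilon_\ell|+d_\ell\big).
$$

In the finitely many other epochs, the same bound holds without the factor $1-\eta$. Since $d_\ell$ decays geometrically, so does $\varepsilon_\ell$.

On a tree, the exchanges that realize a zero-sum correction are each bounded by the $1$-norm of that correction. All changes of state in epoch $\ell$ are therefore bounded by a constant times $|\varepsilon_\ell|+d_\ell$. As the epochs have bounded length, $\boldsymbol x(k)$ converges linearly to $\boldsymbol x^*$.

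*Part (ii).* Fix one of the two games, and write $x_v(w)$ for the state of $v$ after the word $w$. Hard balance makes $\sum_{v\in\mathcal V}x_v(w)$ independent of $w$.

Consider a word $w'\mathcal S\omega$ of length $k$, where $\mathcal S$ is its last service graph. Keep $w'$ and $\mathcal S$ fixed, let $\omega$ range over the words of the same length that come from $\mathbb G_0$, and put

$$
D_v(\omega)=x_v(w'\mathcal S\omega)-x_v(w'\mathcal O\omega).
$$

Then $\sum_vD_v=0$. Call an agent a *receiver* if it has an in-neighbor in $\mathcal S$. After $w'\mathcal S$ and $w'\mathcal O$, only the memories of receivers can differ. By Lemma 1, $D_v$ is constant on $\sim_v$-classes, and $D_v(\omega)=0$ unless $K_v(\omega)$ contains a receiver. We claim that $D_1=0$.

- Suppose that $\mathcal S=\{2\to1\}$. The only receiver is terminal 1, which no other agent hears during $\omega$. All other differences vanish, so $D_1=0$.
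- Suppose that $\mathcal S$ contains $\mathsf z\leftrightarrow u$, where $u$ is a non-terminal core agent. The receivers are $u$, $\mathsf z$ and the two witnesses of $\mathcal S$. The last three are isolated during $\omega$, so their differences do not depend on $\omega$. All other agents outside the core have zero difference. Add the three constants to $D_u$. The differences of the core agents then form a transfer rule with origin $u$, and Lemma 3 gives $D_1=0$.
- For every other service graph, each receiver is terminal 2, terminal 3 or an agent outside the core. None of these belongs to $K_1(\omega)$, so $D_1=0$.

The last service graph can thus be replaced by $\mathcal O$ without changing $x_1$. Repeating this gives $x_1(w)=x_1(\tilde w)$ for every word $w$ of length $k$, where $\tilde w$ has $\mathcal O$ in place of each service graph. This identity holds in each of the two games.

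The two games differ only in the data of terminal 2, and $2\notin K_1(\tilde w)$. By Lemma 1, $x_1(\tilde w)$ is the same in both games, and hence so is $x_1(w)$. Their equilibria have $x_1^*=0$ and $x_1^*=1/n_1$, which gives the error bound.

If $M$ never halts, this applies to every $k$. No algorithm with hard balance can then converge in both games, so $\mathbb G_M$ is unsolvable. ∎
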